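# Adaptive queries to kernel matrices: the entry cost of spectrum estimation and positivity testing

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines, up to logarithmic factors, how many entries of a symmetric matrix $A\in[-1,1]^{n\times n}$ must be read to learn its spectrum as a whole, when each entry may be chosen in view of the previous ones. If $A$ is a kernel matrix, estimating its eigenvalues with Euclidean error $\varepsilon n$ takes $\tilde\Theta(\varepsilon^{-4})$ entries, so a random principal block is nearly optimal among all adaptive strategies. Testing whether $A$ is positive semidefinite, or at squared Frobenius distance $\varepsilon n^2$ from every such matrix, takes $\tilde\Theta(\varepsilon^{-2})$ entries. This closes the gap left by Bakshi, Chepurko and Jayaram between $\tilde O(\varepsilon^{-4})$ and a non-adaptive lower bound of $\tilde\Omega(\varepsilon^{-2})$. We also show that a spectral average $\frac1n\operatorname{tr}f(A)$ can be estimated to every fixed accuracy from $O(n^{2-\delta})$ entries, for one $\delta>0$, only when $f$ is a polynomial. The lower bounds rest on a single fact: on a spiked Wigner matrix, the acceptance probability of any adaptive algorithm is a bounded analytic function of the spike, in a disc that almost reaches the detection threshold.

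## 1 Introduction

The eigenvalues of a kernel matrix govern much of what is done with it. They fix the variance captured by kernel PCA, the effective dimension of ridge regression and the log-determinant in a Gaussian process likelihood. Their signs decide whether a similarity measure is a valid kernel at all. On large datasets the $n^2$ entries cannot all be evaluated, and one has to choose which ones to compute.

Many works approximate each eigenvalue separately. For matrices with entries in $[-1,1]$, a model proposed by Balcan et al. (2019), Bhattacharjee et al. (2024) show that a random principal block gives every eigenvalue to within $\varepsilon n$. Swartworth and Woodruff (2025) reduce the order of the block to $\tilde O(\varepsilon^{-2})$, that is, $\tilde O(\varepsilon^{-4})$ entries. For positive semidefinite (PSD) matrices a block is not the best pattern, since $\tilde O(\varepsilon^{-3})$ entries suffice (Bhattacharjee et al., 2026). Menand et al. (2026) prove lower bounds against adaptive algorithms, but for the smaller error $\varepsilon\|A\|_F$, and these do not apply to the bounded-entry problem.

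Guarantees of this kind do not directly control the accumulated effect of many small eigenvalues. The classical measure of that effect is the Euclidean distance between spectra (Koltchinskii and Giné, 2000). For PSD matrices, a block of $O(\varepsilon^{-4})$ entries brings it down to $\varepsilon n$ (Rosasco et al., 2010; Bhattacharjee et al., 2024). To our knowledge it was not known whether an adaptive pattern could do much better. Moment methods estimate spectral sums from little data (Kong and Valiant, 2017; Khetan and Oh, 2019). The related lower bounds for sketches and streams (Li and Woodruff, 2016; Li et al., 2019) do not cover an algorithm that selects entries as it goes.

As for positivity, Bakshi et al. (2020) consider testing whether $A$ is PSD or has negative eigenvalues whose squares sum to at least $\varepsilon n^2$. They give a tester that reads $\tilde O(\varepsilon^{-4})$ entries, and show that non-adaptive testers need $\tilde\Omega(\varepsilon^{-2})$. This leaves open both the exponent and the value of adaptivity.

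The present article settles these questions. Its lower bounds come from the random matrix

$$M=\frac1N\sum_{a=1}^R\ell_a\,(x_ax_a^{\mathsf T}-I_N)+\frac{\tau}{\sqrt N}\,W, \tag{1}$$

in which many independent spikes, with strengths $\ell_a$ drawn from a law $\pi$, are added to weak Wigner noise. The full matrix displays $\pi$ in its spectrum. We show that an adaptive observer of a small fraction of the entries learns little beyond the first moments of $\pi$.

The results are as follows.

1. On a Wigner matrix with one spike, the acceptance probability of a $B$-query algorithm is analytic and bounded in a disc of radius about $B^{-1/4}$ (Theorem 1). Moment matching therefore remains valid against adaptive queries (Theorem 2).
2. A matrix at Frobenius distance $\sigma n$ from all kernel matrices exposes a non-PSD principal block after at most $10/\sigma^2$ random indices on average (Theorem 3).
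3. Estimating the spectrum with $\ell_q$ error $\varepsilon n$ takes $\tilde\Theta(\varepsilon^{-2q/(q-1)})$ entries for kernel matrices when $1<q\le2$. It takes $\tilde\Theta(\varepsilon^{-4q/(q-2)})$ entries for general matrices when $2<q<\infty$ (Theorem 4).
4. Positivity testing takes $\tilde\Theta(\varepsilon^{-2})$ entries, with no logarithm in the upper bound (Theorem 5).
5. Every non-polynomial spectral average needs $n^{2-\delta}$ entries, for each $\delta>0$, at a small enough constant accuracy (Theorem 6).

**Supplementary material.** Complete proofs follow the references.

## 2 The adaptive query model

### 2.1 Abstract model

Let $\mathcal B_n$ be the set of real symmetric $n\times n$ matrices with entries in $[-1,1]$. Let $\mathcal K_n$ be its PSD elements, which we call *kernel matrices*. The vector $\lambda(A)\in\mathbb R^n$ lists the eigenvalues of $A$ in non-increasing order, and $\|A\|$ is the operator norm.

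**Assumption 1 (Access).** A *$B$-query algorithm* reads at most $B$ entries of its input, exactly. Each position may depend on the earlier answers and on internal randomness. Computation is not restricted. The algorithm *solves* a problem if it is correct with probability at least $2/3$ on every admissible input.

**Assumption 2 (Ensemble).** In (1), $1\le R\le N$ and $0<\tau\le1$, and the following variables are independent:

- $x_1,\dots,x_R$ are uniform on $\{\pm1\}^N$;
- $\ell_1,\dots,\ell_R$ have law $\pi$, supported in $[-1,1]$;
- $W$ is symmetric with zero diagonal and independent $\mathcal N(0,1)$ entries above it.

We write $\mathcal M(\pi)$ for the law of $M$. The diagonal of $M$ is zero, so the trace reveals nothing.

### 2.2 Three spectral problems

Each quantity below is the least $B$ for which a $B$-query algorithm solves the stated problem.

**Spectrum estimation**, $\mathsf Q_q(\mathcal C,\varepsilon)$. Given $A\in\mathcal C$, where $\mathcal C$ is $\mathcal K_n$ or $\mathcal B_n$, return $\hat\lambda\in\mathbb R^n$ with $\|\hat\lambda-\lambda(A)\|_q\le\varepsilon n$.

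**Positivity testing**, $\mathsf Q_+(n,\varepsilon)$. Given $A\in\mathcal B_n$, accept if $A\succeq0$, and reject if

$$\min_{K\succeq0}\|A-K\|_F^2=\sum_{i:\,\lambda_i(A)<0}\lambda_i(A)^2\ \ge\ \varepsilon n^2 .$$

**Spectral averages**, $\mathsf Q_f(n,\varepsilon)$. Fix $0\le a<b\le1$ and a continuous $f:[a,b]\to\mathbb R$. Given a symmetric $A$ with spectrum in $[a,b]$, estimate $\frac1n\operatorname{tr}f(A)$ to within $\varepsilon$.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $\log(1/\varepsilon)$, which may depend on $q$ but not on $n$.

## 3 Main results

### 3.1 Analytic behavior of adaptive algorithms

The central technical result concerns a single spike.

**Theorem 1 (Bounded analytic continuation).** *Let $x$ be uniform on $\{\pm1\}^N$, let $W$ be independent of $x$ and as in Assumption 2, and let $B\ge4$. For real $\theta$, let $F(\theta)$ be the probability that a given $B$-query algorithm accepts*

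$$Y=\theta\,(xx^{\mathsf T}-I_N)+W .$$

*Then $F$ extends to an entire function, and $|F(\theta)|\le3$ for every complex $\theta$ with*

$$|\theta|\le r_B:=\frac1{10\,B^{1/4}\log_2B}.$$

The radius does not depend on $N$. When $N\ge\sqrt B$, it cannot be enlarged by more than a factor $O(\log B)$. Indeed, the top eigenvalue of a principal block with $B$ entries detects the spike once $\theta$ exceeds a constant multiple of $B^{-1/4}$.

A bound at complex $\theta$ says more than the impossibility of detection. It shows that, well inside the disc, $F$ is exponentially close to a polynomial of low degree. This error is small enough to be summed over all the spikes of (1).

**Theorem 2 (Matching moments hide the spectrum).** *Under Assumption 2, let $\pi_0$ and $\pi_1$ have the same moments of every order less than $k$. Let $B\ge4$ satisfy*

$$\rho:=\frac{10\,B^{1/4}\log_2B}{\tau\sqrt N}\le\frac12 .$$

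*Then the acceptance probabilities of any $B$-query algorithm under $\mathcal M(\pi_0)$ and $\mathcal M(\pi_1)$ differ by at most $12R\rho^k$.*

**Remark 1 (Related techniques).** For a fixed set of entries, Theorem 1 follows from the usual second moment computation for spiked matrices (see Perry et al., 2018). Our proof compares an adaptive algorithm with the worst fixed set, at a spike larger by a factor $O(\log B)$. This parallels the fact that adaptivity does not help in testing linear properties (Ben-Sasson et al., 2005). It is also close in spirit to Fourier growth bounds for decision trees (Tal, 2020; Sherstov et al., 2021), although those bounds do not use the averaging over $x$ and lead to the scale $B^{-1/2}$. Priors with matching moments are a classical device (Lepski et al., 1999). The pair used for Theorems 4 and 5 is of the cycle-spectrum type found in Bakshi et al. (2020) and Jin et al. (2023).

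### 3.2 Positivity of random principal blocks

For $A\in\mathcal B_n$, define

$$\sigma(A)=\frac1n\min_{K\in\mathcal K_n}\|A-K\|_F .$$

Draw $i_1,i_2,\dots$ independently and uniformly from $\{1,\dots,n\}$, and let $A_m=(A_{i_ri_s})_{r,s\le m}$. The empty matrix $A_0$ counts as PSD. Let $\hat\lambda^{(m)}\in\mathbb R^n$ consist of the non-zero eigenvalues of $\frac nmA_m$, padded with zeros and sorted.

**Theorem 3 (Random blocks certify positivity).** *For every $A\in\mathcal B_n$,*

$$\sigma(A)^2\sum_{m\ge0}\mathbb P(A_m\succeq0)\le10. \tag{2}$$

*Moreover, for every $m\ge1$,*

$$\mathbb P\Big(A_m\succeq0\ \text{ and }\ \|\hat\lambda^{(m)}-\lambda(A)\|_2>\frac{42\,n}{\sqrt m}\Big)\le\frac13 . \tag{3}$$

The sum in (2) is the expected order of the first block that is not PSD. For a kernel matrix, (3) is the known rate recalled in the introduction. Here no positivity is assumed: with probability $2/3$, the block either estimates the whole spectrum or proves that $A$ is not PSD.

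**Remark 2 (Related techniques).** The proof follows the trace of a Cholesky residual, as in the analysis of randomly pivoted Cholesky for PSD inputs (Chen et al., 2025). It grows the sample one index at a time, as rank testers do (Krauthgamer and Sasson, 2003). To handle indefinite inputs, we count in the trace only those indices that keep the block PSD.

### 3.3 Query complexities

In the next two statements, $\varepsilon$ is below a sufficiently small constant, which may depend on $q$, and $c>0$ is an absolute constant.

**Theorem 4 (Spectrum estimation).**

*(i) If $1<q\le2$ and $n\ge\varepsilon^{-q/(q-1)}$, then*

$$\tilde\Omega\big(\varepsilon^{-2q/(q-1)}\big)\le\mathsf Q_q(\mathcal K_n,\varepsilon)\le O\big(\varepsilon^{-2q/(q-1)}\big).$$

*The lower bound also holds for $2<q<\infty$.*

*(ii) If $2<q<\infty$ and $n\ge\varepsilon^{-2q/(q-2)}$, then $\mathsf Q_q(\mathcal B_n,\varepsilon)=\tilde\Theta\big(\varepsilon^{-4q/(q-2)}\big)$.*

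*(iii) For large $n$, $\mathsf Q_2(\mathcal B_n,\,c/\log^5n)\ge c\,n^2/\log^{12}n$.*

The upper bounds in Theorem 4 follow from known estimates by interpolation. The lower bounds are the contribution. In the next theorem both sides improve on Bakshi et al. (2020).

**Theorem 5 (Positivity testing).** *If $n\ge1/\varepsilon$, then*

$$\frac{c}{\varepsilon^2\log^{30}(1/\varepsilon)}\le\mathsf Q_+(n,\varepsilon)\le\Big\lceil\frac{30}{\varepsilon}\Big\rceil^2 .$$

*The upper bound is attained by checking one random principal block, a test that never rejects a PSD matrix. The lower bound allows adaptive queries and errors of both kinds.*

**Theorem 6 (Spectral averages).** *Let $k\ge3$.*

*(i) If $f$ is not a polynomial of degree less than $k$, there are $\varepsilon,c'>0$ such that $\mathsf Q_f(n,\varepsilon)\ge c'\,n^{2-4/k}/\log^4n$ for all large $n$.*

*(ii) If $f$ is a polynomial of degree at most $k$, then $\mathsf Q_f(n,\varepsilon)=O(n^{2-1/k})$ for every fixed $\varepsilon>0$.*

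*Hence there is a $\delta>0$ with $\mathsf Q_f(n,\varepsilon)=O(n^{2-\delta})$ for every fixed $\varepsilon$ if and only if $f$ is a polynomial.*

Part (ii) is a simple moment estimate, included to complete the dichotomy. Its exponent is not optimized.

## 4 Practical consequences: the accuracy/evaluation trade-off

### 4.1 Evaluation costs

**Estimating a kernel spectrum.** The full Gram matrix of $m$ sample points estimates the spectrum of the kernel integral operator with Euclidean error $O(m^{-1/2})$. Apply Theorem 4(i), with $q=2$, to the uniform distribution on $\{1,\dots,n\}$. It shows that a method achieving this rate for all bounded black-box kernels needs $m^2/\mathrm{polylog}(m)$ evaluations, even with unlimited data and adaptive choices. The polynomial savings available for individual eigenvalues thus disappear for the whole spectrum.

**Validating a similarity measure.** One may add random points until the block stops being PSD. By (2), this takes at most $10/\sigma(A)^2$ points on average, with no parameter to tune, and the final block is a certificate. Conversely, a matrix whose blocks of order $m$ are PSD with probability at least $1/3$ is within root mean square distance $\sqrt{30/m}$ of a true kernel matrix.

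### 4.2 Application: log-determinants, effective dimension and entropy

For fixed $\mu>0$, the functions $\log(t+\mu)$ and $t/(t+\mu)$ give the Gaussian process log-determinant and the effective dimension. The function $-t\log t$ gives the spectral entropy. None of them is a polynomial. By Theorem 6, for each $\delta>0$ there is a constant accuracy at which their normalized traces need $n^{2-\delta}$ entries. This holds even if the spectrum is known to lie in $[\frac12,1]$, so good conditioning does not remove the obstruction.

## 5 Concluding remarks

For the estimation and testing problems of Theorems 4 and 5, a random principal block attains the optimal exponent wherever we have matching bounds. Adaptivity can then save at most logarithmic factors.

Two gaps remain. The powers of the logarithm in our lower bounds are large, and we do not know whether some logarithmic saving is actually possible. For kernel matrices and $q>2$, we prove only the lower bound. The results are also worst-case statements about black-box access, and do not exclude faster methods that exploit the coordinates of the data.

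---

# Supplementary material

## A Setting and quoted results

We keep the notation of Section 2. Constants $c,C>0$ may change from line to line. Besides the Weyl, Hoffman–Wielandt, interlacing and Efron–Stein inequalities, we use four published results.

**(F1) Smoothness of $L^p$** (Ricard and Xu, 2016, commutative case). If $p\ge2$, $z\in\mathbb C$ and $\xi\in L^p$ is a centered complex random variable, then $\|z+\xi\|_p^2\le|z|^2+(p-1)\|\xi\|_p^2$.

**(F2) Hypercontractivity** (O'Donnell, 2014, Chapters 9 and 11). If $P$ is a real polynomial of degree $j$ in independent uniform signs, or in independent standard Gaussians, then $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for $p\ge2$.

**(F3) Norms of random matrices** (Vershynin, 2018, Theorem 4.6.1 and Corollary 4.4.8). Under Assumption 2, let $X=[x_1,\dots,x_R]/\sqrt N$. Then $\|X^{\mathsf T}X-I_R\|\le C\sqrt{R/N}$ with probability at least $1-2e^{-R}$, and $\|W\|\le C\sqrt N$ with probability at least $1-4e^{-N}$.

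**(F4) Uniform eigenvalue estimation** (Swartworth and Woodruff, 2025). For $A\in\mathcal B_n$, reading $\tilde O(\eta^{-4})$ entries gives $\tilde\lambda$ with $\|\tilde\lambda-\lambda(A)\|_\infty\le\eta n$, with probability at least $2/3$. This is used only for the upper bound of Theorem 4(ii).

## B Proofs

### B.1 Rationale

The usual second moment calculation fails under adaptivity, because the set of queried entries depends on the noise. We instead follow all the Fourier coefficients, in the hidden vector $x$, of the likelihood ratio. We divide the squared modulus of each by a majorant that depends only on the positions queried so far. One query couples the coefficients in pairs. As a result, the sum of high powers of these ratios is almost a supermartingale, whichever entry the algorithm selects.

### B.2 Proof of Theorem 1

We may assume that the algorithm never reads the diagonal, never repeats a pair, and reads exactly $B'=\min\{B,\binom N2\}$ entries. We also fix its internal randomness. All bounds below are uniform in that randomness, so they survive averaging over it.

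Let $e_t\subset\{1,\dots,N\}$ be the $t$-th queried pair and $y_t$ the answer. Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$, so that $e_t$ is $\mathcal F_{t-1}$-measurable. Write $\mathbb E_0$ for expectation under $\theta=0$, where the $y_t$ are independent standard Gaussians. For $T\subseteq\{1,\dots,N\}$, put $x_T=\prod_{i\in T}x_i$.

**Step 1: the likelihood ratio.** For complex $\theta$, define

$$Z_T(t)=\mathbb E_x\Big[x_T\prod_{s\le t}\exp\big(\theta x_{e_s}y_s-\theta^2/2\big)\Big],$$

where $\mathbb E_x$ averages over a uniform $x$ with the transcript held fixed. For real $\theta$, given $x$ and the past, the answer $y_t$ has law $\mathcal N(\theta x_{e_t},1)$. Hence

$$F(\theta)=\mathbb E_0\big[\mathbf 1_{\{\text{accept}\}}\,Z_\emptyset(B')\big]. \tag{4}$$

The integrand is entire in $\theta$ and bounded in modulus by $\exp(|\theta|\sum_t|y_t|+B'|\theta|^2/2)$. So (4) defines an entire function.

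Now fix a complex $\theta$ with $0<|\theta|\le r_B$, and set

$$p=\log_2B\ge2,\qquad u=|\theta|\sqrt p\le\tfrac12,\qquad\beta=4pu^2\le\frac1{25\sqrt B}.$$

**Step 2: the effect of one query.** Write $T'=T\triangle e_t$. Since $x_{e_t}=\pm1$ and $x_Tx_{e_t}=x_{T'}$,

$$Z_T(t)=c_tZ_T(t-1)+s_tZ_{T'}(t-1), \tag{5}$$

where $c_t=e^{-\theta^2/2}\cosh(\theta y_t)$ and $s_t=e^{-\theta^2/2}\sinh(\theta y_t)$. These are the even and odd parts of the Hermite expansion

$$e^{\theta y-\theta^2/2}=\sum_{j\ge0}\frac{\theta^j\,\mathrm{He}_j(y)}{j!}.$$

Each term with $j\ge1$ is centered. By (F2) and $\|\mathrm{He}_j\|_2=\sqrt{j!}$, its $L^p$ norm is at most $u^j$. Thus $c_t-1$ and $s_t$ are centered and independent of $\mathcal F_{t-1}$, with

$$\|c_t-1\|_p\le\tfrac43u^2,\qquad\|s_t\|_p\le\tfrac43u .$$

Conditionally on $\mathcal F_{t-1}$, the increment $Z_T(t)-Z_T(t-1)$ is therefore centered. Its squared $L^p$ norm is at most $4u^4|Z_T(t-1)|^2+4u^2|Z_{T'}(t-1)|^2$. Using (F1) and $4pu^4\le\beta^2$, we get

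$$\mathbb E_0\big[|Z_T(t)|^p\,\big|\,\mathcal F_{t-1}\big]^{2/p}\le(1+\beta^2)|Z_T(t-1)|^2+\beta\,|Z_{T'}(t-1)|^2. \tag{6}$$

**Step 3: a predictable normalization.** Define

$$V_T(t)=\mathbb E_x\Big[x_T\prod_{s\le t}\big(1+\beta^2+4\beta x_{e_s}\big)\Big].$$

This variable is $\mathcal F_{t-1}$-measurable. It satisfies $V_T(0)=Z_T(0)=\mathbf 1_{\{T=\emptyset\}}$ and

$$V_T(t)=(1+\beta^2)V_T(t-1)+4\beta\,V_{T'}(t-1). \tag{7}$$

By induction, $V_T(t)\ge0$. Comparing (5) with (7), induction also shows that $V_T(t)=0$ implies $Z_T(t)=0$. We may therefore write $|Z_T(t)|^2=U_T(t)V_T(t)$, with $U_T(t)=0$ when $V_T(t)=0$.

By (7), the right side of (6) is at most

$$V_T(t)\,\max\big\{U_T(t-1),\ \tfrac14U_{T'}(t-1)\big\}.$$

Since $V_T(t)$ is $\mathcal F_{t-1}$-measurable, it follows that

$$\mathbb E_0\big[U_T(t)^{p/2}\,\big|\,\mathcal F_{t-1}\big]\le U_T(t-1)^{p/2}+2^{-p}\,U_{T'}(t-1)^{p/2}.$$

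Whatever the value of $e_t$, the map $T\mapsto T'$ is a bijection. We sum over $T$, use $2^{-p}=1/B$, and iterate from $\sum_TU_T(0)^{p/2}=1$:

$$\mathbb E_0\sum_TU_T(B')^{p/2}\le(1+1/B)^{B'}\le e. \tag{8}$$

**Step 4: collecting the bounds.** Fix any sequence of $B'$ distinct pairs and let $P(x)=\sum_tx_{e_t}$. This polynomial is centered, has degree two, and satisfies $\|P\|_2\le\sqrt B$. By (F2), $\mathbb E|P|^j\le j^jB^{j/2}$ for $j\ge2$.

The factors defining $V_\emptyset(B')$ are positive, so $1+z\le e^z$ applies to each. With $j^j\le e^jj!$ and $4e\beta\sqrt B\le\frac12$, this gives

$$V_\emptyset(B')\le e^{B\beta^2}\,\mathbb E_xe^{4\beta P(x)}\le e^{1/625}\Big(1+\sum_{j\ge2}(4e\beta\sqrt B)^j\Big)\le2 .$$

This bound holds for every transcript. By (4), Jensen's inequality and (8),

$$|F(\theta)|\le\mathbb E_0|Z_\emptyset(B')|\le\sqrt2\,\mathbb E_0\big[U_\emptyset(B')^{1/2}\big]\le\sqrt2\,e^{1/p}\le3 .\qquad\blacksquare$$

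### B.3 Proof of Theorem 2

We change the law of the $\ell_a$ from $\pi_0$ to $\pi_1$ one index at a time. At step $a$, condition on $(\ell_{a'},x_{a'})$ for all $a'\ne a$. Then $M$ is a known matrix plus

$$\frac\tau{\sqrt N}\Big(\theta\,(x_ax_a^{\mathsf T}-I_N)+W\Big),\qquad\theta=\frac{\ell_a}{\tau\sqrt N}.$$

The algorithm thus acts as a $B$-query algorithm on the matrix of Theorem 1. Let $F(\theta)=\sum_jF_j\theta^j$ be its acceptance probability. Cauchy's estimate gives $|F_j|\le3r_B^{-j}$, and $|\theta|/r_B\le\rho$.

The terms with $j<k$ have the same mean under $\pi_0$ and $\pi_1$. So step $a$ changes the acceptance probability by at most $6\sum_{j\ge k}\rho^j\le12\rho^k$. Averaging over the conditioning and summing the $R$ steps proves the claim. $\blacksquare$

### B.4 Proof of Theorem 3

Call a tuple of indices *good* if the corresponding principal matrix, with repetitions allowed, is PSD. Permutations and subtuples of a good tuple are good. Let $S_t=(i_1,\dots,i_t)$, $g_t=\mathbb P(S_t\text{ is good})$ and $\sigma=\sigma(A)$.

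**Step 1: a kernel matrix built from a good sample.** Suppose that $S_t$ is good. For indices $u,v$, put $a_t(u)=(A_{ui_s})_{s\le t}$ and

$$P_t(u,v)=a_t(u)^{\mathsf T}(I_t+A_t)^{-1}a_t(v),\qquad D_t(u,v)=A_{uv}-P_t(u,v),$$

with $P_0=0$. The matrix $P_t$ is PSD. If $(S_t,u)$ is good, its principal matrix stays PSD when $I_t$ is added to the first block. Taking the Schur complement gives

$$0\le P_t(u,u)\le A_{uu}\le1,\qquad0\le D_t(u,u)\le1. \tag{9}$$

Let $K_t$ be $P_t$ with row and column $u$ set to zero whenever $(S_t,u)$ is not good. By (9), $K_t\in\mathcal K_n$. Every entry of $A-K_t$ has modulus at most $2$, and its $(u,v)$ entry equals $D_t(u,v)$ when $(S_t,u,v)$ is good.

Now let $u,v$ be independent uniform indices, independent of $S_t$. For every good $S_t$, the mean square entry of $A-K_t$ is at least $\sigma^2$. Integrating over good $S_t$ gives

$$\sigma^2g_t\le\mathbb E\big[D_t(u,v)^2\,\mathbf 1_{\{(S_t,u,v)\text{ good}\}}\big]+4(g_t-g_{t+2}). \tag{10}$$

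**Step 2: the residual trace.** Let

$$\Psi_t=\mathbb E\big[D_t(u,u)\,\mathbf 1_{\{(S_t,u)\text{ good}\}}\big]\in[0,1].$$

Take $i_{t+1}=v$. When $(S_t,u,v)$ is good, block inversion and (9) give

$$D_{t+1}(u,u)=D_t(u,u)-\frac{D_t(u,v)^2}{1+D_t(v,v)}\le D_t(u,u)-\tfrac12D_t(u,v)^2 .$$

This event is contained in the event that $(S_t,u)$ is good, on which $D_t(u,u)\ge0$. Hence the expectation in (10) is at most $2(\Psi_t-\Psi_{t+1})$. Summing (10) over $t$,

$$\sigma^2\sum_{t\ge0}g_t\le2\Psi_0+4(g_0+g_1)\le10 .$$

This is (2). Since $g_t$ is non-increasing, it also gives

$$m\,\sigma^2g_m\le10. \tag{11}$$

**Step 3: the spectrum.** If $\sigma^2\ge30/m$, then (3) follows from (11). Assume that $\sigma^2<30/m$, and let $K\in\mathcal K_n$ attain $\sigma$.

Let $\Omega$ be the diagonal matrix counting how often each index occurs in $S_m$. Put $\hat A=\frac nm\Omega^{1/2}A\,\Omega^{1/2}$, and define $\hat K$ in the same way. Then $\lambda(\hat A)=\hat\lambda^{(m)}$, and

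$$\mathbb E\|\hat A-\hat K\|_F^2=\frac{n^2}{m^2}\sum_{r,s\le m}\mathbb E\,(A-K)_{i_ri_s}^2\le n^2\Big(\sigma^2+\frac4m\Big).$$

Write $K_{ij}=\langle\phi_i,\phi_j\rangle$ with $\phi_i\in\mathbb R^n$ and $\|\phi_i\|\le1$. The matrices $K$ and $\hat K$ have the same spectra as $\sum_i\phi_i\phi_i^{\mathsf T}$ and $\frac nm\sum_s\phi_{i_s}\phi_{i_s}^{\mathsf T}$, respectively. The latter is an average of $m$ independent unbiased estimates of the former, each of Frobenius norm at most $n$. Their mean square distance is therefore at most $n^2/m$.

Three applications of the Hoffman–Wielandt inequality now give

$$\mathbb E\|\lambda(\hat A)-\lambda(A)\|_2\le n\Big(\sqrt{\sigma^2+4/m}+\frac1{\sqrt m}+\sigma\Big)\le\frac{14\,n}{\sqrt m}.$$

Markov's inequality proves (3). $\blacksquare$

### B.5 The spectrum of the ensemble

**Lemma 1.** *There is an absolute constant $C_1\ge1$ for which the following holds with probability at least $1-2e^{-R}-4e^{-N}-N^{-2}$. With $\bar\ell=\frac1N\sum_a\ell_a$, the eigenvalues of $M$ can be labeled $\mu_1,\dots,\mu_N$ so that*

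$$|\mu_a-\ell_a|\le C_1\big(\sqrt{R/N}+\tau\big)\quad(a\le R),\qquad|\mu_a+\bar\ell|\le C_1\tau\quad(a>R).$$

*Moreover, $\max_{i,j}|M_{ij}|\le4\sqrt{(\log N)/N}$.*

*Proof.* Let $L=\operatorname{diag}(\ell_a)$ and $G=X^{\mathsf T}X$, with $X$ as in (F3). Then

$$M=XLX^{\mathsf T}-\bar\ell\,I_N+\tau W/\sqrt N.$$

The spectrum of $XLX^{\mathsf T}$ consists of $N-R$ zeros and the spectrum of $G^{1/2}LG^{1/2}$. On the events of (F3), we have $\|G^{1/2}-I\|\le\|G-I\|\le C\sqrt{R/N}$, and hence $\|G^{1/2}LG^{1/2}-L\|\le C\sqrt{R/N}$. Since $|\bar\ell|\le R/N$, Weyl's inequality gives the eigenvalue bounds.

Given $L$, each $M_{ij}$ is sub-Gaussian with variance proxy $R/N^2+\tau^2/N\le2/N$. A union bound over pairs gives the last claim. $\blacksquare$

**Lemma 2 (A hard pair).** *Let $k=2\lceil\log_2N\rceil$ and $\gamma=k^{-2}$. There are ensembles $\mathcal M(\pi_0)$, $\mathcal M(\pi_1)$ and an integer $h\ge cN/k^5$ such that, with probability $1-o(1)$ as $N\to\infty$:*

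- *under both laws, $\|M\|\le2$ and $\max_{i,j}|M_{ij}|\le4\sqrt{(\log N)/N}$;*
- *under $\mathcal M(\pi_0)$, all eigenvalues are at least $-1+3\gamma/2$;*
- *under $\mathcal M(\pi_1)$, at least $h$ eigenvalues are at most $-1+\gamma/2$.*

*For large $N$, the acceptance probabilities under the two laws of any algorithm making at most $cN^2/k^{12}$ queries differ by at most $12/N$.*

*Proof.* Let $J$ be uniform on $\{0,\dots,k-1\}$. Let $\pi_0$ be the law of $\cos((2J+1)\pi/k)$ and $\pi_1$ the law of $\cos(2J\pi/k)$. For $j<k$, the function $\cos^j$ is a trigonometric polynomial of degree less than $k$. Its average over any $k$ equally spaced angles equals its mean over the circle. So the moments of order less than $k$ agree.

Since $k$ is even, $\pi_1$ has mass $1/k$ at $-1$. The support of $\pi_0$ is bounded below by $-\cos(\pi/k)\ge-1+2\gamma$.

Take $\tau=\gamma/(4C_1)$, $R=\lfloor\tau^2N\rfloor$ and $h=\lceil R/(2k)\rceil$. On the event of Lemma 1, $|\mu_a-\ell_a|\le\gamma/2$ for $a\le R$, and $|\mu_a|\le\gamma/2$ for $a>R$. Under $\pi_1$, the number of $a$ with $\ell_a=-1$ is binomial with mean $R/k\to\infty$. It is thus at least $h$ with probability $1-o(1)$. This proves the three listed properties.

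Finally, if $4\le B\le cN^2/k^{12}$, then $\log_2B\le k$. So $\rho\le40C_1c^{1/4}\le\frac12$ for small $c$. Theorem 2 bounds the difference of acceptance probabilities by $12N2^{-k}\le12/N$. $\blacksquare$

### B.6 Proof of Theorems 4 and 5

**Upper bounds.** For Theorem 5, take $m=\lceil30/\varepsilon\rceil$ and accept exactly when $A_m\succeq0$. A PSD input is always accepted. An input that must be rejected has $\sigma(A)^2\ge\varepsilon$, so by (11) it is accepted with probability at most $1/3$.

For Theorem 4(i), let $A\in\mathcal K_n$ and $w=\hat\lambda^{(m)}-\lambda(A)$. Both spectra are non-negative with sum at most $n$, so $\|w\|_1\le2n$. By (3), with probability at least $2/3$,

$$\|w\|_q\le\|w\|_1^{2/q-1}\|w\|_2^{2-2/q}\le42\,n\,m^{-(q-1)/q}.$$

It suffices to take $m=\lceil(42/\varepsilon)^{q/(q-1)}\rceil$, which reads at most $m^2$ entries.

For Theorem 4(ii), apply (F4) and set to zero every estimate of modulus at most $2\eta n$. The error on $\lambda_i$ is then at most $\min\{|\lambda_i|,3\eta n\}$. Since $\sum_i\lambda_i^2\le n^2$, the $q$-th powers of the errors sum to at most $(3\eta)^{q-2}n^q$. Take $\eta=\frac13\varepsilon^{q/(q-2)}$.

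**Reduction for the lower bounds.** For $N\le n$, let $\nu=\lfloor n/N\rfloor\ge n/(2N)$. Given an $N\times N$ matrix $H$, let $H^\uparrow$ be $H\otimes\mathbf 1_\nu\mathbf 1_\nu^{\mathsf T}$, padded with zeros to order $n$. Its eigenvalues are those of $\nu H$, together with $n-N$ zeros.

Below, $H$ is a fixed linear combination of $I_N$ and the matrix $M$ of Lemma 2. A query to $H^\uparrow$ therefore costs at most one query to $M$. With probability $o(1)$ the input is not admissible, and in that case we stop the algorithm at its budget and allow any output.

In each case, a correct answer identifies the ensemble on the events of Lemma 2. A solver thus yields a test whose acceptance probabilities differ by at least $1/3-o(1)$. By Lemma 2, it must make more than $cN^2/k^{12}$ queries. In the choices of $N$ below, $c_1$ is a small constant that may depend on $q$. Each choice satisfies $N\le n$, $k=O(\log(1/\varepsilon))$, and $N\to\infty$ as $\varepsilon\to0$.

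**Positivity testing.** Take $H=\frac13((1-\gamma)I_N+M)$, so that $\|H\|\le1$. Under $\pi_0$, $H^\uparrow$ is PSD. Under $\pi_1$, the squares of its negative eigenvalues sum to at least

$$h\Big(\frac{\nu\gamma}6\Big)^2\ge\frac{c\,n^2}{Nk^9}.$$

This is at least $\varepsilon n^2$ for $N=\lfloor c_1\varepsilon^{-1}\log^{-9}(1/\varepsilon)\rfloor$. Then $N^2/k^{12}\ge c\,\varepsilon^{-2}\log^{-30}(1/\varepsilon)$, which proves Theorem 5.

**Kernel matrices.** Let $1<q<\infty$ and take $H=\frac14(2I_N+M)\in\mathcal K_N$. Consider coordinates $N-h+1,\dots,N$ of $\lambda(H^\uparrow)$. They are at least $\frac\nu4(1+\frac32\gamma)$ under $\pi_0$, and at most $\frac\nu4(1+\frac12\gamma)$ under $\pi_1$. The two sets of possible spectra are therefore at $\ell_q$ distance at least

$$\tfrac14\nu\gamma h^{1/q}\ge c\,nN^{1/q-1}k^{-7}.$$

This exceeds $2\varepsilon n$ for $N=\lfloor(c_1\varepsilon^{-1}\log^{-7}(1/\varepsilon))^{q/(q-1)}\rfloor$. An estimate with error at most $\varepsilon n$ then identifies the ensemble, which proves Theorem 4(i).

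**General matrices.** Let $q\ge2$ and take $H=\kappa M$ with $\kappa=\frac14\sqrt{N/\log N}$, so that $H\in\mathcal B_N$. The last $h$ coordinates of $\lambda(H^\uparrow)$ are at least $\nu\kappa(-1+\frac32\gamma)$ under $\pi_0$, and at most $\nu\kappa(-1+\frac12\gamma)$ under $\pi_1$. The $\ell_q$ distance is at least

$$\nu\kappa\gamma h^{1/q}\ge c\,nN^{1/q-1/2}k^{-5}.$$

For $q>2$, the choice $N=\lfloor(c_1\varepsilon^{-1}\log^{-5}(1/\varepsilon))^{2q/(q-2)}\rfloor$ proves Theorem 4(ii). For $q=2$, taking $N=n$ instead proves Theorem 4(iii). $\blacksquare$

### B.7 Proof of Theorem 6

**Part (i).** Define $g(t)=f(\frac{a+b}2+\frac{b-a}2t)$ on $[-1,1]$, and let $\omega$ be its modulus of continuity. We take $N=n$ and $A=\frac{a+b}2I_n+\frac{b-a}2M$.

Since $g$ is continuous and is not a polynomial of degree less than $k$, its $k$-th divided difference is non-zero at some $k+1$ distinct points of $(-1,1)$. This divided difference is a signed measure that annihilates all polynomials of degree less than $k$. Its positive and negative parts therefore have equal mass. Normalizing them gives laws $\pi_0,\pi_1$ with the same moments of order less than $k$, and

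$$\Delta:=\Big|\int g\,d\pi_1-\int g\,d\pi_0\Big|>0 .$$

Let $\zeta$ be their common mean.

Choose $\alpha>0$ so small that $2C_1\sqrt\alpha$ is less than the distance from the supports to $\{\pm1\}$, and that $\omega(2C_1\sqrt\alpha)\le\Delta/8$. Then choose $0<\tau\le\sqrt\alpha$ with $\omega(C_1\tau)\le\alpha\Delta/8$, and set $R=\lfloor\alpha n\rfloor$.

By Lemma 1 and the law of large numbers, under $\mathcal M(\pi_i)$ and with probability $1-o(1)$, the spectrum of $M$ lies in $[-1,1]$ and

$$\Big|\frac1n\operatorname{tr}f(A)-\alpha\int g\,d\pi_i-(1-\alpha)\,g(-\alpha\zeta)\Big|\le\frac{\alpha\Delta}4+o(1).$$

The two ranges of values are separated by $\alpha\Delta/2-o(1)$. A solver with accuracy $\varepsilon=\alpha\Delta/5$ thus yields a test whose acceptance probabilities differ by at least $1/3-o(1)$.

On the other hand, if $4\le B\le c'n^{2-4/k}/\log^4n$, then $\rho\le30(c')^{1/4}\tau^{-1}n^{-1/k}$. For small $c'$, Theorem 2 bounds that difference by $12n\rho^k\le1/10$. So no such solver exists for large $n$.

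**Part (ii).** Let $S_\eta$ contain each index independently with probability $\eta$. Put $T(\eta)=\operatorname{tr}f(A_{S_\eta})$, where $A_S$ is the principal submatrix on $S$. Expanding traces as sums over closed walks shows that $\mathbb E\,T(\eta)$ is a polynomial in $\eta$ of degree at most $k$. Its value at $\eta=1$ is $\operatorname{tr}f(A)$.

The spectrum of $A$ lies in $[0,1]$. By interlacing, adding one index to $S$ changes each $\operatorname{tr}(A_S^j)$ by at most $1$. The Efron–Stein inequality then gives $\operatorname{Var}T(\eta)\le C_f^2n$, where $C_f$ is the sum of the absolute coefficients of $f$.

For $k\eta\le1$, sample $T$ at $0,\eta,\dots,k\eta$ and extrapolate to $1$ by Lagrange's formula. Each weight has modulus at most $\eta^{-k}$. The result is an unbiased estimate of $\operatorname{tr}f(A)$, with standard deviation at most $(k+1)C_f\eta^{-k}\sqrt n$. This is at most $\varepsilon n/3$ for $\eta=Cn^{-1/(2k)}$, with $C$ depending on $f$, $k$ and $\varepsilon$.

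The expected number of entries read is $O(\eta^2n^2)=O(n^{2-1/k})$. We abort if the count would exceed nine times its mean. By the Chebyshev and Markov inequalities, the total failure probability is at most $2/9$. $\blacksquare$
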